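# Markov bases and invariant functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Diaconis and Sturmfels says that a set of moves is a Markov basis exactly when the associated binomials generate the toric ideal. We give a short proof, over any field, by computing which linear maps vanish on each of the two ideals involved. Both implications follow together, with no prior knowledge of generators for the toric ideal.

## 1. Introduction.

This note gives a simple proof of Theorem 3.1 of Diaconis and Sturmfels (1998), now called the fundamental theorem of Markov bases. Instead of translating between walks and polynomial identities, we ask which functions stay constant along a walk.

A small example shows the idea. The tables

$$
g=\begin{pmatrix}1&0&0\\0&0&1\end{pmatrix},\qquad
g'=\begin{pmatrix}0&0&1\\1&0&0\end{pmatrix}
$$

have the same row and column sums. Try to pass from one to the other by adding or subtracting

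$$
f_1=\begin{pmatrix}1&-1&0\\-1&1&0\end{pmatrix},\qquad
f_2=\begin{pmatrix}0&1&-1\\0&-1&1\end{pmatrix}.
$$

Any step from $g$ makes an entry of the middle column negative. So the indicator function of $g$ is constant along every walk through nonnegative tables, although it is not a function of the margins.

Now read tables as monomials and extend this indicator linearly. It becomes the map "take the coefficient of $x_{11}x_{23}$." This map vanishes on the ideal generated by $x_{11}x_{22}-x_{12}x_{21}$ and $x_{12}x_{23}-x_{13}x_{22}$, but not on $x_{11}x_{23}-x_{13}x_{21}$. Thus one function shows both that the moves fail to connect and that their binomials fail to generate.

In general, fix a finite set $\mathcal X$ and a statistic $T:\mathcal X\to\mathbb N^d\setminus\{0\}$. For $f\in\mathbb Z^{\mathcal X}$ put

$$
Tf=\sum_x f(x)T(x),\qquad f^+=\max(f,0),\qquad f^-=\max(-f,0).
$$

A *table* is an element of $\mathbb N^{\mathcal X}$. The *fibers* are the nonempty sets of the form $\mathcal F_t=\{g\in\mathbb N^{\mathcal X}:Tg=t\}$.

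**DEFINITION.** Moves $f_1,\dots,f_L\in\mathbb Z^{\mathcal X}$ form a *Markov basis* if

(a) $Tf_i=0$ for every $i$;

(b) any two tables in the same fiber are joined by a finite sequence of tables in which each successive difference is one of the $\pm f_i$.

Section 2 restates this definition in terms of a graph and reviews earlier work. Section 3 states and proves the theorem. The proof relies on no cited result.

## 2. Basic combinatorics.

**2.1. Fibers and components.** Given any $f_1,\dots,f_L\in\mathbb Z^{\mathcal X}$, form a graph on the set of all tables by joining two tables whose difference is some $\pm f_i$. Its edges are exactly the pairs

$$
\{m+f_i^+,\ m+f_i^-\},\qquad m\in\mathbb N^{\mathcal X},\quad 1\le i\le L. \tag{2.1}
$$

Indeed, if $g-g'=f_i$, take $m=\min(g,g')$.

Every move occurs on some edge, so (a) says that each connected component lies in a fiber. Condition (b) says that each fiber lies in a component. Hence

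$$
\text{the moves form a Markov basis}\iff\text{the components are the fibers.} \tag{2.2}
$$

**2.2. Literature review.** The proof of Diaconis and Sturmfels (1998) has three parts. A minimal counterexample for a monomial order shows that the toric ideal is generated by binomials. One induction converts walks into polynomial identities. Another converts identities into walks, after the identities have been arranged to have coefficients $\pm1$. For textbook accounts, see Sturmfels (1996), Lemma 4.1 and Theorem 5.3, and Drton, Sturmfels and Sullivant (2009), Theorem 1.3.6.

The shortest earlier route known to me uses congruences on commutative monoids, whose link with binomial ideals is developed in Herzog (1970), Mayr and Meyer (1982) and Gilmer (1984). One checks that the components form a quotient monoid of $\mathbb N^{\mathcal X}$. One proves that the kernel of the map to the algebra of a quotient monoid is spanned by binomials, and applies this to both fibers and components. A telescoping sum then identifies the second kernel with the ideal of the moves. Matusevich and Ojeda (2018), Theorem 13, prove the kernel statement using a grading and descent on the number of terms. See also Dickenstein, Matusevich and Miller (2010a), Proposition 2.4 and Example 2.5, and Kahle and Miller (2014), Remark 2.16.

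The ingredients used below also have precedents. Equivalence (3.1) is the familiar description of the left null space of the oriented incidence matrix of a graph. Weighted forms of it describe solutions of binomial differential equations in Dickenstein, Matusevich and Miller (2010b), Section 7, and states of bosonic codes in Poirson, Leverrier and Vuillot (2026), Propositions 2 and 4. The indicator of a component is one coordinate of the map to the quotient monoid algebra. What this note adds is the observation that (3.1) and its counterpart for fibers already prove the whole theorem. I know of no earlier proof in this form.

## 3. Some linear algebra.

**3.1. Markov bases and invariant functions.** Let $k$ be any field, and let $R=k[\mathcal X]$ be the polynomial ring with one variable for each point of $\mathcal X$. A table $g$ gives the monomial $\mathbf x^g=\prod_x x^{g(x)}$. Define a homomorphism of $k$-algebras

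$$
\varphi:R\to k[y_1,\dots,y_d],\qquad \varphi(\mathbf x^g)=\mathbf y^{Tg}.
$$

The *toric ideal* is $I=\ker\varphi$. Write $J$ for the ideal generated by the binomials $\mathbf x^{f_i^+}-\mathbf x^{f_i^-}$, $1\le i\le L$.

**THEOREM 3.1** [Diaconis and Sturmfels (1998)]. *Moves $f_1,\dots,f_L\in\mathbb Z^{\mathcal X}$ form a Markov basis if and only if $J=I$.*

**PROOF.** The monomials are a basis of $R$. So a function $h$ from tables to a $k$-vector space is the same thing as a linear map on $R$, with $h(\mathbf x^g)=h(g)$. For every such $h$,

$$
h\text{ vanishes on }J\iff h\text{ is constant on each component}, \tag{3.1}
$$

$$
h\text{ vanishes on }I\iff h\text{ is constant on each fiber}. \tag{3.2}
$$

For (3.1), note that $J$ is spanned over $k$ by the monomial multiples $\mathbf x^{m+f_i^+}-\mathbf x^{m+f_i^-}$ of its generators. By (2.1), $h$ vanishes on these exactly when it agrees at the two ends of every edge.

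For (3.2), if $h$ vanishes on $I$ and $Tg=Tg'$, then $\mathbf x^g-\mathbf x^{g'}\in I$ gives $h(g)=h(g')$. Conversely, if $h$ is constant on each fiber, let $H$ be the linear map sending $\mathbf y^t$ to the value of $h$ on $\mathcal F_t$, or to $0$ if $\mathcal F_t$ is empty. Then $h=H\circ\varphi$, which vanishes on $I$.

If the components are the fibers, (3.1) and (3.2) show that the same linear maps vanish on $I$ and on $J$. Taking the quotient maps $R\to R/I$ and $R\to R/J$ gives $I=J$.

If $I=J$, they show that the same functions are constant on components and on fibers. Taking the indicator functions of components and of fibers shows that the two partitions agree. By (2.2), the theorem follows. $\square$

**REMARKS.** (i) The two halves of the definition match the two inclusions. The same quotient maps and indicators show that (a) is equivalent to $J\subseteq I$, and that (b) is equivalent to $I\subseteq J$.

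(ii) The proof uses no division and no finiteness. It holds for any commutative ring $k$ with $1\ne0$, with modules in place of vector spaces. The family of moves may be infinite. So may $\mathcal X$, provided tables and moves have finite support. The statistic may take values in any abelian group, with the group algebra as the target of $\varphi$.

(iii) The set of all $f$ with $Tf=0$ satisfies (a), and it satisfies (b) with walks of one step. By (ii), its binomials generate $I$. Thus the first stage of the original proof becomes a consequence of the theorem.

**3.2. Comparison with earlier proofs.** Both routes in Section 2.2 show how to break an arbitrary element of $\ker\varphi$ into binomials. Here no element of the kernel is decomposed. That step is replaced by the identity $h=H\circ\varphi$, which is checked on a single monomial.

The original proof must also extract a walk from a polynomial identity, and the congruence proof avoids this by constructing a quotient monoid and its algebra. Here an indicator function does that work. The components are used only as a partition of a set, so there is no need to add them or to control the coefficients in an identity. The only fact needed about walks is that a function which agrees across every edge is constant on each component.
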